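\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{comm}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Construction of Conditional Probability of Co-occurrence
and the Iterated $E$-Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of co-occurrence of Wang and Yu rests on two theorems. One gives
the existence of a conditional probability of co-occurrence when the target
has a compact law on a countably generated $\sigma$-field. The other evaluates
an $E$-integral by iteration. Short proofs of both are given, in their full
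generality. The conditional probability is written in one formula, as an image
of Lebesgue measure, from arbitrary versions of countably many Radon--Nikodym
derivatives. It is a measure at every point by construction, so the null-set
corrections and the extension theorem of the usual proofs are not needed. The
iteration theorem is obtained from one application of Dynkin's theorem and one
explicit exceptional set.
\end{abstract}

\section{Introduction}\label{sec:intro}

A medical record may contain several measurements together with the
information that certain diagnoses were made. A document may be described by
word counts together with the presence of certain images. To model such data
one conditions on random objects and on events at once, and computes
expectations one variable at a time. Wang and Yu \cite{WY} developed a calculus
for this purpose. They call its kernels conditional probabilities of
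co-occurrence, and integrals against them $E$-integrals.

Their paper does not label any result as its main theorem, so we treat both
natural candidates. Theorem 2.11 of \cite{WY} states that the kernels exist.
Theorem 6.1 of \cite{WY}, the basic result on the $E$-integral, states that
they can be composed and that integrals can be iterated. In substance these are
the classical existence theorem for regular conditional distributions and
Fubini's theorem for kernels.

Let $(\Omega,\mathscr F,P)$ be a probability space carrying random objects $X$
and $Y$. For each single set $B$, the Radon--Nikodym theorem supplies a
conditional probability of $Y\in B$ given $X=x$. The difficulty is to make it
countably additive in $B$. One standard solution works on a countable algebra.
It discards null sets to secure finite additivity and inner approximation by a
compact class, deduces countable additivity, and applies Carath\'eodory's
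theorem. See \cite[Section 10.4]{Bog} for this method and Ji\v rina \cite{Jir}
for the origin of the theorem.

The shortest solution known to us, and the closest to ours, codes $Y$ by a real
variable $V$ and then follows Doob's treatment of the real line \cite{Doob}.
See \cite[Theorem 6.3]{Kal} or the recent account \cite[Section B.5.3]{Cui} for
Borel spaces, and \cite{Fad} for the theorem for perfect measures. One chooses
versions $F_r(x)$ of $P(V<r\mid X=x)$ for rational $r$, and then
\begin{enumerate}
\item[(a)] replaces them on the null set where monotonicity in $r$, or a limit
at $\pm\infty$, fails;
\item[(b)] regularizes them to a distribution function for each $x$;
\item[(c)] invokes the Lebesgue--Stieltjes extension theorem for each $x$;
\item[(d)] replaces the resulting measures on a second null set, where they are
not carried by the codes of points of the target space.
\end{enumerate}

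\emph{Contributions}. Our existence proof omits all of (a)--(d). If $\varphi$
is the coding map, $R$ a Borel set of codes that carries $V=\varphi(Y)$, and
$\lambda$ Lebesgue measure on $(0,1)$, the kernel is
\begin{equation}\label{eq:formula}
\begin{split}
K(x,B)&=\lambda\{u:\ q(x,u)\in R\cap\varphi(B)\},\\
q(x,u)&=\inf\{r\in\mathbb Q,\ r>0:\ u<F_r(x)\}.
\end{split}
\end{equation}
The infimum makes sense whether or not $F_r(x)$ is monotone in $r$, and an
image of $\lambda$ is automatically countably additive. Mass that misses $R$ is
simply dropped. This also accounts for the co-occurring events, which need no
separate argument.

The ingredients are old. The coding map is due to Marczewski \cite{Mar38}. The
set $R$ comes from the argument that compact measures are perfect, due to
Marczewski and Ryll-Nardzewski \cite{Mar53,RN}, which we give in full. An
infimum over rational levels is familiar from Urysohn's lemma, and rational
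cuts are used to define conditional quantiles in, for example,
\cite[Section 3.4]{Nak}. It is also standard to represent a kernel
\emph{already known to exist} by its quantile function \cite[Lemma 3.22]{Kal}.
The simplification comes from reversing that order: we build $q$ first, from
uncorrected versions, and obtain the kernel from it. We know of no earlier
proof arranged this way, although so short an observation may be folklore.

For the iteration theorem the textbook route (compare \cite[Section 2.6]{Ash})
constructs the measure generated by a sequence of kernels and proves Fubini's
theorem for it, redefining the inner integral on a null set at each stage. That
measure must then be identified with the joint law by a uniqueness theorem. We
work with the joint law from the start, which removes the construction and the
identification, and we replace the successive redefinitions by the single set
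\eqref{eq:E}. The gain here is more modest than for existence, since the
classical Dynkin argument (Lemma \ref{lem:int}) remains. The proofs of
\cite{WY} are in a supplement that we have not seen, so our comparisons are
with the arguments just described.

\emph{Outline}. Section \ref{sec:exist} states the existence theorem and
Section \ref{sec:iter} the iteration theorem. Appendix \ref{app:A} proves the
one lemma, and Appendix \ref{app:B} proves the theorems and their corollaries.
The proofs of the two theorems are independent of each other, and neither uses
a result of \cite{WY}.

\section{Existence of Conditional Probability of Co-occurrence}
\label{sec:exist}

\subsection{Notation}

A random object is a measurable map from $(\Omega,\mathscr F,P)$ to a
measurable space. Throughout, $X$ and $Y$ take values in $(S,\mathscr S)$ and
$(T,\mathscr T)$. For an event $G$ put
\[
P[X,G](A)=P(\{X\in A\}\cap G),\qquad A\in\mathscr S,
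\]
and let $P[X]=P[X,\Omega]$. Commas inside $P(\cdot)$ denote intersections.
Products carry the product $\sigma$-field, and $\mu(f)$ means $\int f\,d\mu$.
We write $\mathbb Q_+$ for the strictly positive rationals, and we use the
conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

Apart from Lebesgue measure and the elementary properties of measurable
functions and integrals, including monotone convergence, the proofs of the two
theorems use only the following facts (see \cite{Ash,Kal}).
\begin{itemize}
\item \emph{Radon--Nikodym.} If $\nu\le\mu$ are finite measures, then $\nu$ has
a $[0,1]$-valued density with respect to $\mu$.
\item \emph{Dynkin.} If a class contains the whole space and is closed under
complements and countable disjoint unions, then it contains the $\sigma$-field
generated by any subclass closed under finite intersections. In particular,
finite measures of equal mass that agree on such a subclass agree on the
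$\sigma$-field it generates.
\item \emph{Tonelli.} If $\mu$ is a finite measure on $S$ and
$C\subset S\times(0,1)$ is measurable, with sections $C_x$, then
$x\mapsto\lambda(C_x)$ is measurable and has $\mu$-integral
$(\mu\otimes\lambda)(C)$.
\end{itemize}
Of these three, the iteration theorem uses only Dynkin's theorem.

\subsection{Definitions and Theorems}

\begin{defn}\label{def:cond}
A \emph{finite kernel} from $S$ to $T$ is a function $K(x,B)$ that is
measurable in $x\in S$ and, for every $x$, a finite measure in
$B\in\mathscr T$. Let $G,H\in\mathscr F$. Such a kernel is a \emph{conditional
probability of co-occurrence} of $Y$ and $H$ given $X$ and $G$, written
$K=P[Y,H\mid X,G]$, if
\begin{equation}\label{eq:cond}
\int_A K(x,B)\,P[X,G](dx)=P(X\in A,\ Y\in B,\ G\cap H),
\qquad A\in\mathscr S,\ B\in\mathscr T.
\end{equation}
\end{defn}

\begin{comm}
This is Definition 2.11 of \cite{WY}, with $X=X_1$, $Y=X_3$,
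$G=\{X_2\in A_2\}$ and $H=\{X_4\in A_4\}$. The masses $K(x,T)$ need not equal
one or be bounded in $x$.
\end{comm}

\begin{defn}\label{def:compact}
A class $\mathscr C$ of subsets of $T$ is \emph{compact} if every sequence in
$\mathscr C$ whose finite intersections are nonempty has nonempty intersection.
A probability $\rho$ on $\mathscr T$ is \emph{compact} if there is a compact
class $\mathscr C$ such that, for all $B\in\mathscr T$ and $\varepsilon>0$,
some $D\in\mathscr T$ and $C\in\mathscr C$ satisfy $D\subset C\subset B$ and
$\rho(B\setminus D)<\varepsilon$.
\end{defn}

\begin{comm}
This is Marczewski's definition \cite{Mar53}. Some authors also require
$\mathscr C\subset\mathscr T$. Their version is covered by taking $D=C$.
\end{comm}

\begin{thm}[{\cite[Theorem 2.11]{WY}}]\label{thm:exist}
Let $(S,\mathscr S)$ be arbitrary, let $\mathscr T$ be countably generated, and
let $P[Y]$ be compact. Then $K=P[Y,H\mid X,G]$ exists for all
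$G,H\in\mathscr F$. It can be chosen with $K(x,T)\le1$ for every $x$.
\end{thm}

\begin{comm}
The case $G=H=\Omega$ is \cite[Theorem 2.8]{WY}. Whenever $H=\Omega$, equation
\eqref{eq:cond} gives $K(x,T)=1$ almost everywhere. If a version with mass one
everywhere is wanted, take $K(x,\cdot)+(1-K(x,T))P[Y]$.
\end{comm}

\begin{col}\label{col:polish}
If $T$ is a complete separable metric space with its Borel $\sigma$-field, then
$P[Y,H\mid X,G]$ exists. This applies to $T=\mathbb R^I$ for countable $I$,
which gives \cite[Theorems 2.9 and 2.12]{WY}.
\end{col}

\section{The Iterated $E$-integral and Its Properties}\label{sec:iter}

\begin{defn}\label{def:E}
For a kernel $K$ from $S$ to $T$ and a measurable function $f$ on $S\times T$,
put
\[
(Kf)(x)=\int_T f(x,y)\,K(x,dy)
\]
wherever the integral is defined. When $K=P[Y,H\mid X,G]$, this is the
\emph{$E$-integral} $E_{[Y,H]}(f\mid X,G)$ of \cite[Definition 6.1]{WY}. The
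unconditional $E$-integral $E_{[X,G]}(g)$ is the integral of $g$ against
$P[X,G]$.
\end{defn}

Let $n\ge2$, and let $X_1,\dots,X_{2n}$ be random objects with values in
arbitrary measurable spaces $(\Omega_j,\mathscr F_j)$. Fix
$A_{n+i}\in\mathscr F_{n+i}$ for $1\le i\le n$, and write
\begin{gather*}
H_i=\{X_{n+i}\in A_{n+i}\},\qquad G_i=H_1\cap\dots\cap H_i,\qquad
Z_i=(X_1,\dots,X_i),\\
\mu_i=P[Z_i,G_i],\qquad S_i=\Omega_1\times\dots\times\Omega_i,\qquad
T_i=\Omega_{i+1}\times\dots\times\Omega_n.
\end{gather*}
A kernel $K_j$ from $S_{j-1}$ to $\Omega_j$ turns functions on $S_j$ into
functions on $S_{j-1}$. Thus $K_{i+1}\cdots K_kf$ is an iterated integral, with
the last variable integrated first.

\begin{thm}[{\cite[Theorem 6.1]{WY}}]\label{thm:iter}
Suppose that $K_j=P[X_j,H_j\mid Z_{j-1},G_{j-1}]$ exists for $2\le j\le n$, and
fix any versions.
\begin{enumerate}
\item For $2\le k\le n$, the measure $\mu_k$ is the one induced by $\mu_1$ and
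$K_2,\dots,K_k$. That is, $\mu_k(C)=\mu_1(K_2\cdots K_k\one_C)$ for all
measurable $C\subset S_k$.

\item For $1\le i<n$ there exists
\[
L_i=P[(X_{i+1},\dots,X_n),\ H_{i+1}\cap\dots\cap H_n\mid Z_i,G_i]
\]
such that, for every $z$ outside one $\mu_i$-null set, $L_i(z,\cdot)$ is the
measure induced by $K_{i+1},\dots,K_n$. That is,
$L_i(z,B)=(K_{i+1}\cdots K_n\one_{S_i\times B})(z)$ for all measurable
$B\subset T_i$.

\item Let $f:S_n\to[-\infty,\infty]$ be $\mu_n$-integrable. There is a
measurable $E\subset S_n$ with $\mu_n(E^c)=0$ such that the following holds for
$1\le i<n$. The functions $L_i(f\one_E)$ and $K_{i+1}\cdots K_n(f\one_E)$ are
defined, real-valued and measurable on all of $S_i$, they agree
$\mu_i$-almost everywhere, and
\begin{equation}\label{eq:chain}
\mu_n(f)=\mu_n(f\one_E)=\mu_i\bigl(L_i(f\one_E)\bigr)
=\mu_1\bigl(K_2\cdots K_n(f\one_E)\bigr).
\end{equation}
\end{enumerate}
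\end{thm}

\begin{comm}
(i) In the notation of \cite{WY}, the last member of \eqref{eq:chain} is
\[
E_{[X_1,H_1]}\Bigl(E_{[X_2,H_2]}\bigl(\cdots
E_{[X_n,H_n]}(f\one_E\mid Z_{n-1},G_{n-1})\cdots\mid Z_1,G_1\bigr)\Bigr).
\]
The hypothesis $P(G_n)>0$ made there is not needed.

(ii) By Theorem \ref{thm:exist}, the kernels exist whenever $\mathscr F_j$ is
countably generated and $P[X_j]$ is compact for $2\le j\le n$.
Theorem \ref{thm:iter} itself assumes neither condition.
\end{comm}

The last result is a familiar way of using an existence theorem. We record it
because it connects Theorem \ref{thm:exist} with the limit theorems and
inequalities of \cite{WY}.

\begin{col}\label{col:seq}
Let $X$ and $Y$ be arbitrary random objects and let $\mu=P[X,G]$. Let
$f_1,f_2,\dots$ be real measurable functions on $T$, and put
$W=(f_m(Y))_{m\ge1}$. Then $K=P[W,H\mid X,G]$ exists. If $\Phi$ is a Borel
function on $\mathbb R^{\mathbb N}$ and $\Phi(W)$ is integrable, then
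$h(x)=\int\Phi(w)\,K(x,dw)$ is defined $\mu$-almost everywhere and
\begin{equation}\label{eq:RN}
\int_A h\,d\mu=\int_{\{X\in A\}\cap G\cap H}\Phi(W)\,dP,\qquad A\in\mathscr S.
\end{equation}
If $N$ is Borel and $P(W\in N)=0$, then $K(x,N)=0$ for $\mu$-almost every $x$.
\end{col}

\begin{comm}
Equation \eqref{eq:RN} is the kernel-free definition of the conditional
$E$-integral in \cite[Definition 5.7]{WY}. So countably many such
$E$-integrals are ordinary integrals against one finite measure $K(x,\cdot)$.
For example, applying the ordinary H\"older and Minkowski inequalities to this
measure shows that \cite[Theorems 6.12 and 6.13]{WY} do not need their
assumption that a kernel for the whole target object exists.
\end{comm}

\appendix

\section{A Lemma on Integration against a Kernel}\label{app:A}

Every measurable $g$ with values in $[0,\infty]$ has an expansion
\begin{equation}\label{eq:series}
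g=\sum_{m\ge1}c_m\one_{C_m},\qquad 0\le c_m<\infty,\quad C_m\text{ measurable}.
\end{equation}
To see this, sum the successive differences of nonnegative simple functions
increasing to $g$. The following lemma and its proof are classical.

\begin{lem}\label{lem:int}
Let $\mu$ and $\nu$ be finite measures on $S$ and $S\times T$. Let $K$ be a
finite kernel with $\int_AK(x,B)\,\mu(dx)=\nu(A\times B)$ for all
$A\in\mathscr S$ and $B\in\mathscr T$. Then, for every measurable
$g:S\times T\to[0,\infty]$, the function $Kg$ is measurable and
$\mu(Kg)=\nu(g)$.
\end{lem}

\begin{proof}
Consider the measurable sets $C$ for which both conclusions hold with
$g=\one_C$. They include the rectangles, by hypothesis. They are closed under
countable disjoint unions, by termwise integration. They are closed under
complements, because $K\one_{C^c}=K1-K\one_C$ and $K1$ is finite and
integrable. By Dynkin's theorem they are all the measurable sets. Now integrate
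\eqref{eq:series} term by term.
\end{proof}

\section{Proofs of the Theorems and Corollaries}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Put $\mu=P[X,G]$.

\smallskip
\emph{Step 1: a real variable.} Let $V:\Omega\to[0,\infty)$ be measurable. For
$r\in\mathbb Q_+$ let $F_r:S\to[0,1]$ be any density of the measure
$A\mapsto P(X\in A,V<r,G\cap H)$ with respect to $\mu$. Define
\[
q(x,u)=\inf\{r\in\mathbb Q_+:\ u<F_r(x)\}\in[0,\infty],
\qquad x\in S,\ u\in(0,1).
\]
For $t\in\mathbb Q_+$ and every $(x,u)$,
\[
q(x,u)<t\iff u<\sup_{r<t}F_r(x).
\]
Hence $q$ is jointly measurable and
$\lambda\{u:q(x,u)<t\}=\sup_{r<t}F_r(x)$. For $A\in\mathscr S$ we have
\[
\int_AF_t\,d\mu=\sup_{r<t}\int_AF_r\,d\mu
\le\int_A\sup_{r<t}F_r\,d\mu\le\int_AF_t\,d\mu .
\]
The equality holds because $\{V<r\}\uparrow\{V<t\}$. The last inequality holds
because $F_r\le F_t$ almost everywhere for each of the countably many $r<t$.
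Therefore
\begin{equation}\label{eq:law}
\int_A\lambda\{u:q(x,u)\in M\}\,\mu(dx)=P(X\in A,\ V\in M,\ G\cap H)
\end{equation}
for $M=[0,t)$. By Tonelli's theorem the integrand is measurable for every Borel
$M\subset[0,\infty)$, and both sides are finite measures in $M$. The intervals
$[0,t)$ increase to $[0,\infty)$ and generate its Borel sets. So
\eqref{eq:law} holds for all such $M$, by Dynkin's theorem.

\smallskip
\emph{Step 2: coding.} Let $B_1,B_2,\dots$ generate $\mathscr T$, and put
$\varphi=\sum_{m\ge1}3^{-m}\one_{B_m}$. Comparing two such sums at the first
index where they differ gives
\begin{equation}\label{eq:gap}
|\varphi(y)-\varphi(y')|\ge 3^{-m}/2\qquad(y\in B_m,\ y'\notin B_m).
\end{equation}
Thus $B_m=\varphi^{-1}\bigl(\overline{\varphi(B_m)}\bigr)$. Consequently every
$B\in\mathscr T$ equals $\varphi^{-1}(M)$ for some Borel set $M$.

Fix $\varepsilon>0$, and write $B_{m,1}=B_m$ and $B_{m,0}=T\setminus B_m$. By
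Definition \ref{def:compact}, choose $D_{m,a}\subset C_{m,a}\subset B_{m,a}$
with $D_{m,a}\in\mathscr T$, $C_{m,a}\in\mathscr C$ and
$P(Y\in B_{m,a}\setminus D_{m,a})<\varepsilon2^{-m-1}$. The set
$D=\bigcap_m(D_{m,0}\cup D_{m,1})$ then satisfies
$P(Y\notin D)\le\varepsilon$.

Suppose that $y_k\in D$ and $\varphi(y_k)\to t$. By \eqref{eq:gap}, for each
$m$ the digit $\one_{B_m}(y_k)$ is eventually a constant $a_m$. It follows that
$t=\sum_m3^{-m}a_m$, and that $y_k\in C_{m,a_m}$ for all large $k$. The sets
$C_{m,a_m}$ thus have nonempty finite intersections, so they have a common
point $y$, and $\varphi(y)=t$. This proves
$\overline{\varphi(D)}\subset\varphi(T)$. The union of these closed sets over
$\varepsilon=1,\frac12,\frac13,\dots$ is a Borel set $R$ with
\[
R\subset\varphi(T),\qquad P(\varphi(Y)\in R)=1.
\]

\smallskip
\emph{Step 3: the kernel.} Apply Step 1 to $V=\varphi(Y)$ and define
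\[
K(x,B)=\lambda\{u:\ q(x,u)\in R\cap\varphi(B)\}.
\]
If $B=\varphi^{-1}(M)$ with $M$ Borel, then $R\cap\varphi(B)=R\cap M$ is Borel.
So $K(x,B)$ is defined and is measurable in $x$. Each $B\in\mathscr T$ is a
union of fibres of $\varphi$, so $B\mapsto R\cap\varphi(B)$ preserves
disjointness as well as unions. Hence $K(x,\cdot)$ is a measure of mass at most
one for every $x$. Finally, \eqref{eq:law} gives
\[
\int_AK(x,B)\,\mu(dx)=P(X\in A,\ \varphi(Y)\in R\cap M,\ G\cap H)
=P(X\in A,\ Y\in B,\ G\cap H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:polish}]
The Borel $\sigma$-field of $T$ is countably generated, and the compact subsets
of $T$ form a compact class. By Ulam's theorem \cite[Section 7.1]{Bog}, every
Borel probability $\rho$ on a complete separable metric space satisfies
$\rho(B)=\sup\{\rho(C):C\subset B,\ C\text{ compact}\}$ for all Borel $B$. So
Theorem \ref{thm:exist} applies.
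\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
By Definition \ref{def:cond},
$\int_AK_j(z,B)\,\mu_{j-1}(dz)=\mu_j(A\times B)$. Let $i\le k$ and let
$g:S_k\to[0,\infty]$ be measurable. Applying Lemma \ref{lem:int} to
$K_k,\dots,K_{i+1}$ in turn shows that $K_{i+1}\cdots K_kg$ is measurable and
\begin{equation}\label{eq:key}
\mu_i(K_{i+1}\cdots K_kg)=\mu_k(g).
\end{equation}

\emph{Part 1} is \eqref{eq:key} with $i=1$ and $g=\one_C$.

\smallskip
\emph{Part 2.} For nonnegative $g$ on $S_n$ write $Q_ig=K_{i+1}\cdots K_ng$,
with $Q_ng=g$. Let $i<n$. The number $Q_ig(z)$ depends only on the section
$g(z,\cdot)$, and it respects nonnegative multiples and countable sums. Hence
$Q_i(z,B):=Q_i\one_{S_i\times B}(z)$ is a measure in $B$, and expanding the
section as in \eqref{eq:series} gives $Q_ig(z)=\int g(z,y)\,Q_i(z,dy)$. Taking
$g=\one_{A\times B}$ in \eqref{eq:key}, we obtain
\[
\int_AQ_i(z,B)\,\mu_i(dz)=\mu_n(A\times B).
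\]
In particular $N_i=\{z:Q_i(z,T_i)=\infty\}$ is $\mu_i$-null. So
$L_i(z,B)=\one_{N_i^c}(z)\,Q_i(z,B)$ is a finite kernel satisfying the same
identity, which is the required instance of \eqref{eq:cond}.

\smallskip
\emph{Part 3.} Put
\begin{equation}\label{eq:E}
E=\bigl\{(\omega_1,\dots,\omega_n):\
(Q_i|f|)(\omega_1,\dots,\omega_i)<\infty\ \text{ for }i=1,\dots,n\bigr\}.
\end{equation}
By \eqref{eq:key}, $\mu_i(Q_i|f|)=\mu_n(|f|)<\infty$. Since $G_n\subset G_i$,
\[
\mu_n(E^c)\le\sum_{i=1}^n\mu_i\{Q_i|f|=\infty\}=0.
\]
Let $g=f\one_E$. At each $z\in S_i$, either $Q_i|f|(z)<\infty$ or the section
$g(z,\cdot)$ vanishes identically. In both cases $Q_i|g|(z)<\infty$. Hence
$h_i=Q_ig^+-Q_ig^-$ is real-valued and measurable on all of $S_i$, and
$h_n=g$. For $i<n$, both sides of each identity
\[
K_{i+1}(Q_{i+1}g^\pm)=Q_ig^\pm,\qquad
L_ig^\pm=\one_{N_i^c}Q_ig^\pm,\qquad
\mu_i(Q_ig^\pm)=\mu_n(g^\pm)
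\]
are finite everywhere. Subtracting gives
\[
K_{i+1}h_{i+1}=h_i,\qquad L_ig=\one_{N_i^c}h_i,\qquad
\mu_i(h_i)=\mu_n(g)=\mu_n(f),
\]
with every integral absolutely convergent. The first identity shows that
$h_i=K_{i+1}\cdots K_ng$ everywhere. The second shows that $L_ig$ is
real-valued, measurable and equal to $h_i$ almost everywhere. The third then
gives \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:seq}]
The kernel exists by Corollary \ref{col:polish}. Apply Lemma \ref{lem:int},
with $\nu=P[(X,W),G\cap H]$, to the functions $\one_A(x)\Phi^\pm(w)$. Both
integrals are finite, and subtracting them gives \eqref{eq:RN}. For the last
assertion take $A=S$ and $\Phi=\one_N$.
\end{proof}

\end{document}
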